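\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Communication bounds for weighted bilinear algorithms via induced matchings and fast matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication lower bounds based on the Loomis--Whitney inequality or on rank expansion are unchanged when every product of a bilinear algorithm receives its own nonzero weight. We show that the weighted problems can be solved with polynomially less communication than these bounds suggest, provided the weights are known in advance and need not be communicated.
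Our main result is that the $n\times n$ product $Z_{ik}=\sum_j w_{ijk}X_{ij}Y_{jk}$, with arbitrary weights, can be computed at the communication cost of fast matrix multiplication, although generic weights force $\Omega(n^3)$ arithmetic. For any $\omega_0$ above the matrix multiplication exponent $\omega$, it suffices to move $O(n^{\omega_0}/M^{\omega_0/2-1})$ words with a fast memory of size $n\le M\le n^2$, $O(n^3/M^{2-\omega_0/2})$ words when $M\le n$, and $O(n^2/P^{2/\omega_0})$ words per processor on $P\le n$ processors. These algorithms do polynomially more arithmetic than the classical one.
For generic weights, we prove that every arithmetic straight-line program moves $\Omega(n^3/M+n^2)$ words. This bound is attained for $M\le n^c$, with $c>0$ a small constant, and is attained within any factor $n^{\varepsilon}$ for all $M$ if $\omega=2$.
We also consider the $\tau$-fold nesting of any bilinear algorithm whose $R$ products are linearly independent and outnumber the entries of each input and of the output. With generic weights and $\tau$ large enough in terms of $M$, its communication complexity is $\Theta(R^\tau/M)$.
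\end{abstract}

\noindent\textbf{Keywords.} Communication-avoiding algorithms, communication lower bounds, bilinear algorithm, Kronecker product, rank expansion, fast matrix multiplication, induced matchings

\smallskip
\noindent\textbf{Mathematics Subject Classification.} 15A69, 65F99, 65Y05, 68Q17

\section{Introduction}\label{sec:intro}

Moving a word between levels of memory, or between processors, costs far more than performing an arithmetic operation on it. Algorithms in numerical linear algebra are therefore judged against communication lower bounds. Each such bound applies to a class of executions, and it is important to know whether a larger class contains something better.

Hong and Kung~\cite{HK} proved that classical multiplication of $n\times n$ matrices moves $\Omega(n^3/\sqrt M)$ words to and from a fast memory of size $M$. The parallel analogue is $\Omega(n^2/P^{2/3})$ words per processor~\cite{ACS,ITT}. Volumetric inequalities extend these results to triple loops whose body may differ from one iteration to the next~\cite{BDHS11}, and to loop nests with affine subscripts~\cite{CDKSY}. Bounds for Strassen's algorithm and for Toom--Cook multiplication were obtained from their dependency graphs~\cite{BDHS12,BD17,BD19}.

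Solomonik, Demmel, and Hoefler~\cite{SDH} allowed more freedom. They fix a bilinear algorithm $(\bA,\bB,\bC)$, which computes $\bC[(\bA^Tx)\odot(\bB^Ty)]$, and permit its linear combinations to be formed in any way that avoids recomputation. Their bounds depend only on the ranks of subsets of columns of the three matrices. Ju, Zhang, and Solomonik~\cite{JZS} showed how this \emph{rank expansion} behaves under Kronecker products, and so obtained bounds for nested algorithms such as Strassen's and Toom--Cook. One assumption remains in this framework: the execution forms the products that the algorithm prescribes.

We study what happens without that assumption. Multiply the $i$th product by a known nonzero weight $w_i$. This changes no rank, so it changes no bound derived from rank expansion. It does, however, exclude savings of the kind found by Strassen. For example, with generic weights the \emph{weighted matrix product}
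\begin{equation}\label{eq:wmm}
Z_{ik}=\sum_{j=1}^n w_{ijk}X_{ij}Y_{jk}
\end{equation}
takes $\Omega(n^3)$ arithmetic operations in any straight-line program. It is a basic instance of the triple loops in~\cite{BDHS11}, and a natural candidate for a problem whose true communication complexity is $n^3/\sqrt M$.

Our main result is that \eqref{eq:wmm} can be computed with the communication cost of \emph{fast} matrix multiplication whenever $M\ge n$. We embed it, with a subpolynomial increase in storage, in an unweighted product of smaller matrices. The entries of these matrices lie in a nonassociative algebra whose multiplication table contains all the weights. Fast bilinear algorithms are valid over any algebra. A multiplication in ours takes much arithmetic but little data.

We also prove a lower bound that holds for all arithmetic straight-line programs when the weights are generic. For deeply nested algorithms we match it up to a constant factor. Under mild conditions on the base algorithm, the best possible number of products per word moved is then $\Theta(M)$, whatever the rank expansion may be.

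Our methods draw on several earlier ideas. The embedding uses the induced matchings of Ruzsa and Szemer\'edi~\cite{RS}, which have been applied to sharing communication channels~\cite{BLM,AMS} and to coded caching~\cite{STD}. Progression-free sets entered matrix multiplication with Coppersmith and Winograd~\cite{CW}. Cohn and Umans~\cite{CU} derive algorithms for the ordinary product from a product with favorably chosen weights, whereas our reduction runs in the other direction and accepts all weights. For nested algorithms we adapt Pan's trilinear aggregation~\cite{Pan}. Like Solomonik and Bl\"aser~\cite{SB}, we align many matrix products by dividing a common set of indices among their dimensions in different ways. In those works the cross terms are cheap because they need few multiplications. With weights they remain numerous, and we use instead that they have good data reuse. The lower bound combines the usual segment argument~\cite{HK,ITT} with the transcendence degree method~\cite[Chapter~5]{BCS}.

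Section~\ref{sec:prelim} defines the models, and Section~\ref{sec:results} states the three main theorems. They are proved in Sections~\ref{sec:embed}, \ref{sec:lower}, and~\ref{sec:nested}. Section~\ref{sec:apps} applies them to general triple loops, Strassen's algorithm, and convolution. Appendix~\ref{app:poly} sharpens the upper bound for \eqref{eq:wmm} when $M$ is at most a small power of $n$. Table~\ref{tab:bounds} compares our results with the known bounds.

\begin{table}[ht]
\centering\small
\caption{Communication costs of weighted problems, up to constant factors. The previous lower bounds apply to executions that form the prescribed products, which our algorithms do not do. Our upper bounds hold for all weights. Our lower bounds hold for generic weights and all sequential programs. Here $\omega_0>\omega$, and $c>0$ is a small constant.}
\label{tab:bounds}
\smallskip
\renewcommand{\arraystretch}{1.35}
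\begin{tabular}{lllll}
\toprule
Problem & Range & Previous lower bound & Our upper bound & Our lower bound\\
\midrule
Product \eqref{eq:wmm} & $n\le M\le n^2$ & $n^3/M^{1/2}$ \cite{HK,SDH} & $n^{\omega_0}/M^{\omega_0/2-1}$ & $n^2$\\
 & $M\le n$ & $n^3/M^{1/2}$ & $n^3/M^{2-\omega_0/2}$ & $n^3/M$\\
 & $M\le n^c$ & $n^3/M^{1/2}$ & $n^3/M$ & $n^3/M$\\
 & $P\le n$ & $n^2/P^{2/3}$ \cite{ACS,SDH} & $n^2/P^{2/\omega_0}$ & --\\
Strassen, $R=n^{\log_27}$ & $n\ge n_0(M)$ & $R/M^{\log_23-1}$ \cite{JZS} & $R/M$ & $R/M$\\
Toom-$k$, $R=n^{\log_k(2k-1)}$ & $n\ge n_0(M)$ & $R/M^{\log_k(2k-1)-1}$ \cite{JZS} & $R/M$ & $R/M$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation, Definitions, and Preliminaries}\label{sec:prelim}

\subsection{Notational Conventions}

We work over $\C$ and write $[n]=\{1,\dots,n\}$. The symbol $\otimes$ denotes the Kronecker or tensor product, and $\odot$ the entrywise product.

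Let $\omega\ge2$ be the exponent of matrix multiplication. For every $\omega_1>\omega$, the product of $q\times q$ matrices has a bilinear algorithm with $O(q^{\omega_1})$ products and $O(q^{\omega_1})$ linear operations~\cite[Chapter~15]{BCS}. A recent preprint gives $\omega\le9/4$~\cite{OAI}. We use this value only to illustrate our bounds.

\subsection{Weighted Bilinear Algorithms}

A \emph{bilinear algorithm} of rank $R$ is a triple $\cF=(\bA,\bB,\bC)$ of matrices with $R$ columns and with $m_A$, $m_B$, and $m_C$ rows. We denote their columns by $a_i,b_i,c_i$ and regard $\cF$ as the list of \emph{terms} $a_i\otimes b_i\otimes c_i$, each given with its three factors. The \emph{nested} algorithm $\cF^{\otimes\tau}$ is $(\bA^{\otimes\tau},\bB^{\otimes\tau},\bC^{\otimes\tau})$. Its terms are indexed by $[R]^\tau$.

\begin{defn}
For $w\in\C^R$, the \emph{weighted map} of $\cF$ is
\[
f_w(x,y)=\bC\big[w\odot(\bA^Tx)\odot(\bB^Ty)\big].
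\]
The weights are \emph{generic} if they are algebraically independent over the field generated by the entries of $\bA$, $\bB$, and $\bC$. We call $\cF$ \emph{irredundant} if the matrices $a_ib_i^T$ are linearly independent and no $c_i$ is zero.
\end{defn}

All weight vectors outside a set of measure zero are generic. If $\cF$ is irredundant, so is $\cF^{\otimes\tau}$. The $R^\tau$ weights of a nested algorithm are not assumed to have any Kronecker structure. Classical matrix multiplication is irredundant, and its weighted map is \eqref{eq:wmm}.

\subsection{Communication Cost}\label{sec:model}

A \emph{sequential program} is a straight-line program with an unbounded slow memory and a fast memory of $M$ words. We assume $M\ge12$ throughout. The inputs start in slow memory, and the outputs must end there. An instruction loads a word, stores a word, or applies one of $+,-,\times,\div$ to constants or words in fast memory and leaves the result in fast memory. No divisor may vanish identically. The \emph{communication cost} is the number of loads and stores. The program may form any intermediate values and may recompute them.

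In the \emph{parallel model}, $P$ processors are fully connected. The inputs and outputs are evenly distributed among them. The cost is the largest number of words sent and received by one processor.

In both models the weights are constants of the program, available everywhere at no cost. This agrees with~\cite{BDHS11,CDKSY}, where the loop body may depend on the loop indices, and with~\cite{SDH,JZS}, where the entries of $\bA,\bB,\bC$ are free. It describes weights that are computed on demand. If all the weights had to be read from slow memory, reading them would dominate the cost.

\section{Summary of General Results}\label{sec:results}

Our main theorem concerns the weighted matrix product.

\begin{theorem}\label{thm:main}
Fix $\omega_0>\omega$. The following bounds hold for all weights, with constants that depend only on $\omega_0$.
\begin{enumerate}[label=(\roman*)]
\item The product \eqref{eq:wmm} has a sequential program of communication cost
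\[
O\!\left(\frac{n^{\omega_0}}{M^{\omega_0/2-1}}\right)\quad\text{if } n\le M\le n^2,
\qquad\qquad
O\!\left(\frac{n^3}{M^{2-\omega_0/2}}\right)\quad\text{if } M\le n.
\]
\item On $P\le n$ processors, it can be computed in $O(1)$ rounds with communication cost $O(n^2/P^{2/\omega_0})$.
\item Both bounds remain valid when $w_{ijk}=g(p_i,p'_j,p''_k)$, where $p_i,p'_j,p''_k$ are $3n$ further input words and $g$ is any function available as a local operation.
\end{enumerate}
\end{theorem}

With $\omega\le9/4$, the three bounds become $O(n^{9/4+\varepsilon}/M^{1/8})$, $O(n^3/M^{7/8-\varepsilon})$, and $O(n^2/P^{8/9-\varepsilon})$. The price is additional arithmetic, which we quantify in Remark~\ref{rem:arith}. The next theorem limits what any program can achieve.

\begin{theorem}\label{thm:lower}
Let $\cF$ be an irredundant bilinear algorithm of rank $R$, and let $w$ be generic. Every sequential program for $f_w$ performs at least $R/2$ arithmetic operations and has communication cost at least
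\[
\frac{R}{8M}-M.
\]
\end{theorem}

For \eqref{eq:wmm} with generic weights and $M\le n^2$, the cost $Q$ also satisfies $Q\ge n^2\ge M$, because the outputs must be stored. Hence $Q=\Omega(n^3/M+n^2)$. The bound in Theorem~\ref{thm:main}(i) exceeds this by a factor
\[
O\big(\min\{M,\,n^2/M\}^{\omega_0/2-1}\big).
\]
The gap is thus $O(n^{1/8+\varepsilon})$ when $\omega\le9/4$, and $O(n^\varepsilon)$ if $\omega=2$. Theorem~\ref{thm:poly} in the appendix closes it unconditionally for $M\le n^c$.

Our last general result shows that Theorem~\ref{thm:lower} is tight for deeply nested algorithms. The encoding and decoding matrices may be dense.

\begin{theorem}\label{thm:nested}
Let $\cF$ be a bilinear algorithm of rank $R>\max\{m_A,m_B,m_C\}$, and give $\cF^{\otimes\tau}$ arbitrary weights.
\begin{enumerate}[label=(\roman*)]
\item For every $M$ there is a $\tau_0$ such that, for $\tau\ge\tau_0$, the weighted map can be computed with communication cost $O(R^\tau/M)$ and $O(R^\tau)$ arithmetic operations. The constants depend only on $\cF$.
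\item For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for $M\le2^{\delta\tau}$, it can be computed with communication cost $O(R^\tau/M^{1-\varepsilon})$ and $O(R^\tau M^\varepsilon)$ arithmetic operations. The constants depend only on $\cF$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

If $\cF$ is irredundant, the weights are generic, and $\tau$ is large, both costs in (i) are optimal up to constant factors by Theorem~\ref{thm:lower}.

\section{Removing Weights via Induced Matchings}\label{sec:embed}

We divide the matrices into $q\times q$ blocks. In the usual layout, each of the $q^3$ block products has different weights, so a fast algorithm cannot be applied to the blocks. We will place the entries within each block so that a single bilinear operation performs all $q^3$ block products correctly.

\subsection{Index Labels}

We use Behrend's theorem~\cite{Beh}. There is an absolute constant $c_0>0$ such that, for every $q\ge1$, some set $D\subseteq[q]$ has
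\[
|D|\ge q/\eta(q),\qquad \eta(q)=2^{c_0\sqrt{\log_2q}},
\]
and $d+d'=2d''$ holds in $D$ only when $d=d'=d''$. The following lemma is the construction of Ruzsa and Szemer\'edi~\cite{RS} in the form that we need.

\begin{lemma}\label{lem:labels}
Let $1\le q\le\sqrt n$. There are a set $V$ of size $v$, with $n/q\le v\le6\eta(q)\,n/q$, and maps $o:[n]\to[q]$ and $\lambda,\rho:[n]\to V$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The maps $j\mapsto(o(j),\lambda(j))$ and $j\mapsto(o(j),\rho(j))$ are injective.
\item If $o(j')=o(j'')$, $\lambda(j')=\lambda(j)$, and $\rho(j'')=\rho(j)$, then $j'=j''=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\lceil n/(q|D|)\rceil$, and identify $[n]$ with a subset of $[q]\times D\times[\ell]$. Put $V=[3q]\times[\ell]$. For $j=(J,d,t)$, define
\[
o(j)=J,\qquad \lambda(j)=(J+d,t),\qquad \rho(j)=(J+2d,t).
\]
We have $3n/|D|\le v\le3q+3n/|D|$. Since $q\le n/q$, this gives the bounds on $v$. Part (i) is immediate.

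In (ii), the three indices have the same last component. Write $j=(J,d,t)$, $j'=(J',d',t)$, and $j''=(J',d'',t)$. Then $J'+d'=J+d$ and $J'+2d''=J+2d$. Subtracting gives $d+d'=2d''$. Hence $d=d'=d''$ and $J=J'$.
\end{proof}

If we view $j$ as an edge from $\lambda(j)$ to $\rho(j)$ in a bipartite graph, the lemma says that each class $o^{-1}(J)$ is an induced matching.

\subsection{An Algebra That Contains the Weights}

For $I,J\in[q]$, define the array $\widehat X_{IJ}\in\C^{V\times V}$ by
\[
\widehat X_{IJ}[\rho(i),\lambda(j)]=X_{ij}\qquad\text{whenever } o(i)=I \text{ and } o(j)=J,
\]
with zeros in all other positions. This is well defined by Lemma~\ref{lem:labels}(i). Define $\widehat Y_{JK}$ from $Y$ by the same rule. For $U,U'\in\C^{V\times V}$, define $U\star U'\in\C^{V\times V}$ by
\begin{equation}\label{eq:star}
(U\star U')[\alpha,\beta]=
\sum_{\substack{i,j,k\in[n]\\ \lambda(i)=\alpha,\ \rho(k)=\beta}}
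w_{ijk}\;U[\rho(i),\lambda(j)]\;U'[\rho(j),\lambda(k)].
\end{equation}
The operation $\star$ is bilinear and does not refer to any block indices. In general it is not associative.

\begin{proposition}\label{prop:embed}
Let $\widehat Z_{IK}=\sum_{J\in[q]}\widehat X_{IJ}\star\widehat Y_{JK}$. Then the weighted product \eqref{eq:wmm} satisfies
\[
Z_{ik}=\widehat Z_{o(i)\,o(k)}[\lambda(i),\rho(k)]\qquad\text{for all } i,k\in[n].
\]
\end{proposition}

\begin{proof}
Fix $i_0,k_0$, and let $I=o(i_0)$ and $K=o(k_0)$. The entry $\widehat Z_{IK}[\lambda(i_0),\rho(k_0)]$ is the sum of
\[
w_{ijk}\;\widehat X_{IJ}[\rho(i),\lambda(j)]\;\widehat Y_{JK}[\rho(j),\lambda(k)]
\]
over all $J,i,j,k$ with $\lambda(i)=\lambda(i_0)$ and $\rho(k)=\rho(k_0)$. A summand vanishes unless the two positions hold entries $X_{i_1j_1}$ and $Y_{j_2k_1}$. In that case we apply Lemma~\ref{lem:labels}(ii) three times:
\[
\begin{array}{llll}
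o(i_0)=o(i_1)=I, & \lambda(i_0)=\lambda(i), & \rho(i_1)=\rho(i) & \Longrightarrow\ \ i=i_0=i_1,\\
o(j_1)=o(j_2)=J, & \lambda(j_1)=\lambda(j), & \rho(j_2)=\rho(j) & \Longrightarrow\ \ j=j_1=j_2,\\
o(k_1)=o(k_0)=K, & \lambda(k_1)=\lambda(k), & \rho(k_0)=\rho(k) & \Longrightarrow\ \ k=k_0=k_1.
\end{array}
\]
For each $j$, only the summand with $i=i_0$, $k=k_0$, and $J=o(j)$ remains. It equals $w_{i_0jk_0}X_{i_0j}Y_{jk_0}$.
\end{proof}

Thus $\widehat Z$ is an ordinary product of $q\times q$ matrices over the algebra $(\C^{V\times V},\star)$. Any bilinear algorithm $(\bA,\bB,\bC)$ for multiplying $q\times q$ complex matrices computes it, as
\begin{equation}\label{eq:fast}
\widehat Z_{IK}=\sum_r \bC_{(I,K),r}
\Big(\sum_{I',J}\bA_{(I',J),r}\,\widehat X_{I'J}\Big)\star
\Big(\sum_{J',K'}\bB_{(J',K'),r}\,\widehat Y_{J'K'}\Big).
\end{equation}
To see this, expand the right side by bilinearity. The coefficient of $\widehat X_{I'J}\star\widehat Y_{J'K'}$ is the same as in the scalar case. It is $1$ if $(I',J',K')=(I,J,K)$ and $0$ otherwise.

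\subsection{Proof of the Main Upper Bound (Theorem~\ref{thm:main})}

Fix $\omega_1$ with $\omega<\omega_1<\omega_0$. We evaluate \eqref{eq:fast} with at most $K_1q^{\omega_1}$ products and $O(q^{\omega_1})$ linear operations on arrays, where $K_1\ge1$ is a constant. We verify part (iii) together with parts (i) and (ii).

\emph{Step 1. Large fast memory.} If $M<128$, the direct triple loop meets the bounds in (i), so assume $M\ge128$. Suppose first that $8n\le M\le n^2$. Take $q=\lfloor n/\sqrt M\rfloor$. Then $1\le q\le\sqrt n$ and $v\le12\eta(q)\sqrt M$.

To compute one $\star$-product, cut each operand and the result into $O(\eta(q)^2)$ pieces of at most $M/8$ words. For each triple of pieces, load them, add the summands of \eqref{eq:star} that belong to this triple, and store the piece of the result. In case (iii), also load the $3n\le3M/8$ extra inputs, from which every weight can be evaluated. One $\star$-product therefore costs $O(\eta(q)^6M)$.

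A linear operation on arrays costs $O(v^2)$. Forming $\widehat X$ and $\widehat Y$ and extracting $Z$ cost $O(q^2v^2)$. Since $\eta(q)=q^{o(1)}$, the total is
\[
O\big(q^{\omega_1}\eta(q)^6M\big)=O(q^{\omega_0}M)=O\big(n^{\omega_0}/M^{\omega_0/2-1}\big).
\]

\emph{Step 2. Small fast memory.} Suppose that $M<8n$, and put $n'=\lfloor M/8\rfloor$, so that $8n'\le M\le n'^2$. After padding with zeros, \eqref{eq:wmm} divides into $O(n^3/M^3)$ weighted products of dimension $n'$. By Step~1 each costs $O(M^{1+\omega_0/2})$, which also covers adding its result to $Z$. The total is $O(n^3/M^{2-\omega_0/2})$. For $n\le M<8n$ the two bounds in (i) agree up to a constant, so (i) follows.

\emph{Step 3. Parallel execution.} Take $q=\max\{1,\lfloor(P/K_1)^{1/\omega_1}\rfloor\}$, and use a single product if $q=1$. Then \eqref{eq:fast} has at most $P$ products, and $q\le\sqrt P\le\sqrt n$. Hence
\[
v^2\ge n^2/q^2\ge n^2/P\ge n\ge P.
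\]
We follow the usual parallelization of fast matrix multiplication~\cite{MT,CAPS}. Assign each product to its own processor. Assign each processor at most $2v^2/P$ of the positions in $V\times V$, which it owns in every array. The algorithm has four rounds.
\begin{enumerate}[nosep]
\item Send each input entry to the owner of its position.
\item The owners form their entries of both operands of every product and send them to the processor for that product.
\item Each such processor computes its $\star$-product and returns the entries to their owners.
\item The owners form their entries of $\widehat Z$ and send the entries of $Z$ to their final locations.
\end{enumerate}
In each round a processor sends and receives $O(v^2)$ words. In case (iii), every processor first sends its $O(n/P)$ extra inputs to all the others, at cost $O(n)=O(v^2)$. Finally, $v^2=O(\eta(q)^2n^2/q^2)=O(n^2/P^{2/\omega_0})$. \qed

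\begin{remark}\label{rem:arith}
Each $\star$-product has $n^3$ summands. The sequential algorithm therefore performs $O(n^3\min\{M,n^2/M\}^{\omega_0/2})$ operations. In the parallel algorithm, each processor that is assigned a product performs $\Theta(n^3)$ operations. In the language of~\cite{SDH,JZS}, we have replaced the classical bilinear algorithm by one of larger rank. Its columns fall into $O(q^{\omega_0})$ groups, each of rank at most $v^2$ in all three matrices.
\end{remark}

\section{A Lower Bound for All Programs (Theorem~\ref{thm:lower})}\label{sec:lower}

The second derivatives of $f_w$ determine all $R$ weights. We show that a part of a program with $M$ loads and stores contributes only $O(M^2)$ parameters to these derivatives, however much arithmetic it performs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1. Recovering the weights.} Let $\mathbb K$ be the field generated by the entries of $\bA$, $\bB$, and $\bC$. Choose a rational vector $\zeta$ with $\zeta^Tc_i\ne0$ for all $i$, and let $F=\zeta^Tf_w$. The Hessian $\nabla^2F$ is constant, and its block of mixed derivatives is
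\[
H=\sum_{i=1}^R w_i\,(\zeta^Tc_i)\,a_ib_i^T .
\]
The matrices $(\zeta^Tc_i)a_ib_i^T$ are linearly independent and have entries in $\mathbb K$. So each $w_i$ is a $\mathbb K$-linear combination of entries of $H$. Since the weights are generic, any extension of $\mathbb K$ that contains the entries of $H$ needs at least $R$ generators over $\mathbb K$.

The constants of a program for $f_w$ generate such an extension. Each operation uses at most two constants, so there are at least $R/2$ operations.

\emph{Step 2. Segments.} Let $Q$ be the communication cost. Cut the program into $S=\lceil Q/M\rceil$ segments, each with at most $M$ loads and stores. The input vector $u_t$ of segment $t$ lists the values in fast memory at its start, together with the values it loads that were already in slow memory at its start. Its output vector lists the values in fast memory at its end and the values it stores. Each vector has at most $2M$ entries.

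The output vector equals $\Psi_t(u_t)$, where $\Psi_t$ is the rational map defined by the instructions of the segment. Each entry of $u_t$ is an input of the program or an output of an earlier segment.

\emph{Step 3. Counting parameters.} Fix an input $(x,y)$ at which no divisor vanishes, and take all derivatives there. Let $G_t$ be the Jacobian of $u_t$ with respect to $(x,y)$. By the chain rule, the entries of $G_t$ are integer polynomials in the entries of the Jacobians of $\Psi_1,\dots,\Psi_{t-1}$. For a component $\psi$ of $\Psi_t$,
\[
\nabla^2\big(\psi(u_t)\big)=G_t^T(\nabla^2\psi)\,G_t+\sum_l(\partial_l\psi)\,\nabla^2u_{t,l}.
\]
Inputs of the program have zero Hessian. By induction on $t$, the Hessian of every output of every segment has the form $\sum_{t'}G_{t'}^TE_{t'}G_{t'}$, for some complex square matrices $E_{t'}$ of order at most $2M$. The function $F$ is a linear combination of such outputs, so $\nabla^2F$ has this form too.

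The entries of $H$ thus lie in the field generated by the $S$ Jacobians of the maps $\Psi_t$ and the $S$ matrices $E_t$ in the expression for $\nabla^2F$. These have at most $8M^2S$ entries in total. Step~1 gives $8M^2S\ge R$, and so $Q\ge M(S-1)\ge R/(8M)-M$.
\end{proof}

\section{Tiling Nested Algorithms via Aggregation}\label{sec:nested}

To prove Theorem~\ref{thm:nested}, we write each term of a nested algorithm as a sum of a bounded number of other terms. We choose the new terms so that they fall into large groups with few distinct factors.

\subsection{Splittings and Tiles}

\begin{defn}
A \emph{splitting} of a list of terms is a second list, in which every term is assigned a parent in the first list, such that each term of the first list is the sum of its children.
\end{defn}

If each child inherits the weight of its parent, both lists have the same weighted map. A splitting of a splitting is a splitting, and zero terms may be added freely. The Kronecker product of splittings of $\cF$ and $\cF'$ is a splitting of $\cF\otimes\cF'$.

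\begin{defn}
An \emph{$s$-tile} is a list of terms whose factors span a space of dimension at most $s$ in each of the three positions. It is \emph{plain} if it has at most $s^2$ terms and at most $s$ distinct factors in each position.
\end{defn}

The Kronecker product of a plain $s$-tile and a plain $s'$-tile is a plain $ss'$-tile. For the rest of this section, $\cF$ is fixed and $m=\max\{m_A,m_B,m_C\}<R$.

\begin{lemma}\label{lem:exec}
Suppose that $\cF^{\otimes h}$ has a splitting into $N$ $s$-tiles, that $3s+6\le M$, and that $m^\tau\le R^{\tau-h}$. Then every weighted map of $\cF^{\otimes\tau}$ can be computed with communication cost $O(sNR^{\tau-h})$. If the tiles are plain, the program performs $O(s^2NR^{\tau-h})$ arithmetic operations. The constants depend only on $\cF$.
\end{lemma}

\begin{proof}
For each tile and each position, choose at most $s$ vectors that span its factors. For a plain tile, choose the factors themselves.

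For each of the at most $sN$ chosen vectors $a$ in the first position, compute $(a\otimes\bA^{\otimes(\tau-h)})^Tx$. Contracting $x$ with $a$ takes $O(m^\tau)$ operations. Applying the remaining Kronecker factors one at a time takes $O(\sum_{l\le\tau-h}R^lm^{\tau-h-l})$ operations. Both counts are $O(R^{\tau-h})$. Treat $y$ in the same way.

Next consider one tile and one index $i'\in[R]^{\tau-h}$. Load the at most $2s$ encoded values that belong to this pair, and keep one accumulator for each chosen vector in the third position. For each term of the tile, form its two operands from the loaded values. Multiply their product by $w_{(i,i')}$, where $i\in[R]^h$ is the parent of the term. Add the result to the accumulators, with the coefficients that express the third factor in the chosen vectors. Then store the accumulators. This moves $O(s)$ words, and it takes $O(s^2)$ operations if the tile is plain.

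Each chosen vector $c$ in the third position now has an associated vector $r$ of $R^{\tau-h}$ accumulated values. The output is the sum of the vectors $c\otimes(\bC^{\otimes(\tau-h)}r)$, and each of them takes $O(R^{\tau-h})$ operations. Encoding and decoding move $O(1)$ words per operation, which gives the stated totals.
\end{proof}

\subsection{Reducing Nested Algorithms to Cubes}

A \emph{cube of side $L$} is a list of terms $a_{ij}\otimes b_{jk}\otimes c_{ik}$, $i,j,k\in[L]$, with arbitrary vectors as factors. One linear dependency in each matrix of $\cF$ is enough to produce large cubes.

\begin{lemma}\label{lem:cubes}
For every $L$ and all sufficiently large $h$, the algorithm $\cF^{\otimes3h}$ has a splitting into at most $(R+1)^3R^{3h}/L^3$ cubes of side $L$.
\end{lemma}

\begin{proof}
Since $m_A<R$, we may number the columns so that $a_1=\sum_{r=2}^R\mu_ra_r$. For $i\in[R]^h$, define the Varshamov--Tenengolts checksum~\cite{VT}
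\[
\chi(i)=\sum_{l:\ i_l=1}l\pmod L .
\]
Choose a residue $\chi_0$ that is taken by at most $R^h/L$ strings. Call $i$ \emph{good} if some position $l$ has $i_l=1$ and $l\equiv\chi(i)-\chi_0\pmod L$. A string is good if every residue class of positions contains a $1$. The fraction of strings that are not good is therefore at most $L(1-1/R)^{\lfloor h/L\rfloor}$, which is at most $1/L$ for large $h$.

For a good string, substitute the dependency at one such position $l$ of its first factor, and move the scalars $\mu_r$ into the third factor. This gives $R-1$ children. The first factor of each is a column of $\bA^{\otimes h}$ whose index has checksum $\chi_0$. Leave the other terms unchanged. We obtain at most $(R-1)R^h$ terms with at most $2R^h/L$ distinct first factors. Group them by first factor and pad with zero terms. The result is a splitting of $\cF^{\otimes h}$ into at most $(R+1)R^h/L$ lists of the form $(a\otimes b_k\otimes c_k)_{k\in[L]}$.

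By symmetry, there are splittings into at most as many lists of the form $(a'_i\otimes b'\otimes c'_i)_{i\in[L]}$, and of the form $(a''_j\otimes b''_j\otimes c'')_{j\in[L]}$. Take the Kronecker product of the three splittings. The product of one list of each form is a cube of side $L$.
\end{proof}

\subsection{Reducing Cubes to Tiles}

In general, $O(s)$ factors of a cube support only $O(s^{3/2})$ of its terms. We reach $s^2$ terms by aggregating $s$ cubes.

\begin{lemma}\label{lem:agg}
Let $s\ge2$ and $L=s^{3^{s-1}}$. Any $s$ cubes of side $L$ together have a splitting into $4L^3/s$ plain $s$-tiles.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of maps $\sigma:[s]\to\{1,2,3\}$, which we call \emph{axes}. The grid $[s]^\Sigma$ has $L^3$ points $\xi=(\xi_\sigma)$. For each $t\in[s]$, index the $t$th cube by this grid, so that the coordinates with $\sigma(t)=1,2,3$ are the digits of $k,i,j$, respectively. Write its terms as $a^t(\xi)\otimes b^t(\xi)\otimes c^t(\xi)$. Then
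\begin{equation}\label{eq:axis}
\text{the $e$th factor of cube $t$ does not depend on $\xi_\sigma$ when $\sigma(t)=e$.}
\end{equation}
At each point $\xi$, put $\hat a=\sum_ta^t$, $\hat b=\sum_tb^t$, $\bar a^t=\hat a-a^t$, and $\bar b^t=\hat b-b^t$. Split every term into four children by the identity
\[
a^t\otimes b^t\otimes c^t
=\hat a\otimes\hat b\otimes c^t
-a^t\otimes\bar b^t\otimes c^t
-\bar a^t\otimes b^t\otimes c^t
-\bar a^t\otimes\bar b^t\otimes c^t ,
\]
with the signs absorbed in the third factor.

For children of the first kind, let $t$ and the coordinate on the constant axis $\sigma\equiv3$ vary, and fix all other coordinates. This gives $s^2$ terms. The vectors $\hat a$ and $\hat b$ depend only on the varying coordinate, while $c^t$ depends only on $t$. We obtain $L^3/s$ plain tiles.

For the other kinds, fix $t$. Write $(e|e')$ for the axis with $\sigma(t)=e$ and $\sigma(t')=e'$ for all $t'\ne t$. Let two coordinates vary, as listed below, and fix the rest. The last three columns follow from \eqref{eq:axis}.
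\begin{center}
\begin{tabular}{ccccc}
\toprule
Child & Varying axes & Constant & \begin{tabular}{c}Depends only on\\ the first axis\end{tabular} & \begin{tabular}{c}Depends only on\\ the second axis\end{tabular}\\
\midrule
$a^t\otimes\bar b^t\otimes c^t$ & $(1|2),\ (3|2)$ & $\bar b^t$ & $c^t$ & $a^t$\\
$\bar a^t\otimes b^t\otimes c^t$ & $(2|1),\ (3|1)$ & $\bar a^t$ & $c^t$ & $b^t$\\
$\bar a^t\otimes\bar b^t\otimes c^t$ & $(3|1),\ (3|2)$ & $c^t$ & $\bar b^t$ & $\bar a^t$\\
\bottomrule
\end{tabular}
\end{center}
Each resulting list is a plain $s$-tile. Each of the three kinds gives $s\cdot L^3/s^2=L^3/s$ of them.
\end{proof}

\subsection{Proof of the Nested Upper Bound (Theorem~\ref{thm:nested})}

Let $s\ge2$, and take $L$ as in Lemma~\ref{lem:agg}. Apply Lemma~\ref{lem:cubes} to $\cF^{\otimes h}$, where $h$ is a large multiple of $3$. Add fewer than $s$ zero cubes, and apply Lemma~\ref{lem:agg} to groups of $s$ cubes. For a sufficiently large $h=h(s)$, the number of plain $s$-tiles is at most
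\begin{equation}\label{eq:count}
\frac{4(R+1)^3R^h}{s^2}+\frac{4L^3}{s}\le\frac{KR^h}{s^2},\qquad K=5(R+1)^3 .
\end{equation}
Note that $K$ does not depend on $s$.

For (i), take $s=\lfloor M/3\rfloor-2$. Since $m<R$, we have $m^\tau\le R^{\tau-h}$ for all large $\tau$. Lemma~\ref{lem:exec} and \eqref{eq:count} give both bounds.

For (ii), fix $s_0\ge2$ with $s_0^\varepsilon\ge K$, and put $h_0=h(s_0)$. Let $k\ge0$ be the largest integer with $3s_0^k+6\le M$, and put $s=s_0^k$, so that $s=\Theta(M)$. The $k$th Kronecker power of the splitting for $s_0$ divides $\cF^{\otimes kh_0}$ into at most $R^{kh_0}/s^{2-\varepsilon}$ plain $s$-tiles. Set
\[
\delta=\frac{\log(R/m)}{h_0\log R}.
\]
If $M\le2^{\delta\tau}$, then $k\le\log_2M\le\delta\tau$, and hence $m^\tau\le R^{\tau-kh_0}$. Lemma~\ref{lem:exec} again gives both bounds. \qed

\section{Applications}\label{sec:apps}

\subsection{General Triple Loops}

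The lower bound of Ballard, Demmel, Holtz, and Schwartz~\cite{BDHS11} covers computations of the form
\begin{equation}\label{eq:general}
Z_{ik}=\sum_{j=1}^n g_{ijk}(X_{ij},Y_{jk}),
\end{equation}
provided each $g_{ijk}$ is evaluated with its two arguments in fast memory. When the entries come from a fixed finite set, no choice of the functions $g_{ijk}$ makes that bound valid for all programs.

\begin{corollary}
Let $\Gamma\subset\C$ be a fixed finite set, and let $g_{ijk}:\Gamma^2\to\C$ be arbitrary known functions. For matrices $X$ and $Y$ with entries in $\Gamma$, the sums \eqref{eq:general} can be computed within the bounds of Theorem~\ref{thm:main}(i) and (ii), with constants that also depend on $|\Gamma|$.
\end{corollary}

\begin{proof}
For $\alpha\in\Gamma$, let $e_\alpha$ be a polynomial that equals $1$ at $\alpha$ and $0$ on the rest of $\Gamma$. Then
\[
Z_{ik}=\sum_{\alpha,\beta\in\Gamma}\ \sum_{j}g_{ijk}(\alpha,\beta)\,e_\alpha(X_{ij})\,e_\beta(Y_{jk}).
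\]
This is a sum of $|\Gamma|^2$ weighted matrix products.
\end{proof}

\subsection{Strassen's Algorithm}

For executions that form each of Strassen's $n^{\log_27}$ products once, the bound of~\cite{JZS} is $\Omega(n^{\log_27}/M^{\log_23-1})$. It holds equally when the products carry nonzero weights.

\begin{corollary}
Let $n$ be a power of $2$ that is sufficiently large in terms of $M$. With generic weights, the weighted map of Strassen's algorithm for $n\times n$ matrices has sequential communication complexity $\Theta(n^{\log_27}/M)$.
\end{corollary}

\begin{proof}
The base algorithm has $R=7$ and $m_A=m_B=m_C=4$. It is irredundant, since otherwise $2\times2$ matrix multiplication would have rank at most $6$, while its rank is $7$~\cite{BCS}. Apply Theorems~\ref{thm:lower} and~\ref{thm:nested}(i).
\end{proof}

\subsection{Convolution}

Toom-$k$ multiplies two polynomials with $k$ coefficients by evaluating them at $2k-1$ distinct nodes. Its recursive form for inputs of length $n$ has $n^{\log_k(2k-1)}$ products. The bound of~\cite{JZS} for this algorithm is $\Omega(n^{\log_k(2k-1)}/M^{\log_k(2k-1)-1})$.

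\begin{corollary}
Fix $k\ge2$, and let $n$ be an even power of $k$ that is sufficiently large in terms of $M$. With generic weights, the weighted map of recursive Toom-$k$ for inputs of length $n$ has sequential communication complexity $\Theta(n^{\log_k(2k-1)}/M)$.
\end{corollary}

\begin{proof}
Let $\cF$ consist of two levels of the recursion, including the recomposition of the output. It has $R=(2k-1)^2$, $m_A=m_B=k^2$, and $m_C=2k^2-1<R$. For $n=k^{2\tau}$, the recursive algorithm is $\cF^{\otimes\tau}$ followed by a summation of the outputs that belong to the same coefficient. This summation costs $O(m_C^\tau)$, which is $O(R^\tau/M)$ for large $\tau$. The upper bound now follows from Theorem~\ref{thm:nested}(i).

At one level, the matrix $a_ib_i^T$ for the node $\theta_i$ is a Hankel matrix with entries $1,\theta_i,\dots,\theta_i^{2k-2}$. These $2k-1$ matrices are linearly independent because the nodes are distinct, and so are their Kronecker products. Each decoding column of the recursive algorithm lists the coefficients of a product of nonzero polynomials. The algorithm is therefore irredundant, and Theorem~\ref{thm:lower} gives the lower bound.
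\end{proof}

\section{Conclusion}

Fast matrix multiplication reduces the communication of the weighted matrix product, although for generic weights it cannot reduce the order of the arithmetic. For the nested algorithms covered by Theorems~\ref{thm:lower} and~\ref{thm:nested}, generic weights and deep nesting lead to a communication complexity that does not depend on the rank expansion. The known lower bounds thus depend essentially on the requirement that the prescribed products be formed.

These results have limitations. The weights must be free to access, the algorithms of Theorem~\ref{thm:main} do much extra arithmetic, and Theorems~\ref{thm:nested} and~\ref{thm:poly} take effect only at enormous sizes. We obtain no improvement for unweighted matrix multiplication, and our lower bound requires generic weights. If $\omega>2$, a polynomial gap remains for \eqref{eq:wmm} when $M>n^c$. We do not know whether the cost $O(n^3/M+n^{\omega_0}/M^{\omega_0/2-1})$ is attainable for all $M\le n^2$, or whether the bounds of Theorem~\ref{thm:main} can be met with $n^{3+o(1)}$ arithmetic.

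\appendix
\section{Appendix: A Tight Bound in a Polynomial Range}\label{app:poly}

The cubes in Lemma~\ref{lem:agg} are much larger than the tiles. Here we make their side polynomial in $s$. The tiles are no longer plain, so we do not retain the bound on arithmetic.

\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ such that, for all weights and all $M\le n^c$, the product \eqref{eq:wmm} has a sequential program of communication cost $O(n^3/M)$. For generic weights, its communication complexity in this range is $\Theta(n^3/M)$.
\end{theorem}

\begin{proof}
The lower bound was shown after Theorem~\ref{thm:lower}. For the upper bound, let $\ell$ be a positive multiple of $12$, and put
\[
\beta=2^{12},\qquad s=\beta^\ell,\qquad u=s^{1/3}=2^{4\ell}.
\]
We aggregate $s$ cubes labeled by $r=(r_1,r_2,r_3)\in[u]^3$. An \emph{axis} is a map $\sigma:[u]^3\to\{1,2,3\}$.

\emph{Step 1. Choice of axes.} We construct a list $\Sigma$ of $O(\ell)$ axes, with repetitions allowed, that has the following properties.
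\begin{enumerate}[label=(\alph*),nosep]
\item It is invariant under the cyclic shift $1\to2\to3\to1$ of values.
\item It contains $\ell/3$ copies of each constant axis.
\item For each $r$, it contains $\ell$ axes with $\sigma(r)=1$ and $\ell$ axes with $\sigma(r)=2$ such that every $r'\ne r$ has $\sigma(r')\ne3$ on at most $\ell/2$ of these $2\ell$ axes.
\item For all distinct $r,r',r''$, it contains $4\ell$ axes with $(\sigma(r),\sigma(r'),\sigma(r''))=(1,2,3)$.
\end{enumerate}

For (c), let $g=2^{52}$. At most $2^\ell g^{3\ell/4}$ words in $[g]^\ell$ agree with a given word in $\ell/4$ or more positions. A greedy choice therefore gives $g^{\ell/4}/2^\ell=s$ words, any two of which agree in fewer than $\ell/4$ positions. Assign one word to each label. For $l\in[\ell]$, $y\in[g]$, and $e\in\{1,2\}$, include the axis that has value $e$ on the labels whose word has symbol $y$ in position $l$, and value $3$ on all other labels. For each $r$, the $2\ell$ of these axes with $\sigma(r)\ne3$ satisfy (c).

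For (d), draw $6000\ell$ axes independently and uniformly. For a fixed triple, each has the required values with probability $1/27$. By the Chernoff bound, fewer than $4\ell$ of them do with probability at most $\exp(-6000\ell/216)<s^{-3}$. So some draw works for all triples.

Finally, add $\ell/3$ copies of one constant axis, and then add both nontrivial cyclic shifts of every axis chosen so far. This gives (a) and (b).

\emph{Step 2. The splitting.} By (a), each label has each value on exactly $|\Sigma|/3$ axes. Put $L=\beta^{|\Sigma|/3}=s^{O(1)}$. As in Lemma~\ref{lem:agg}, we can index $s$ cubes of side $L$ by the grid $[\beta]^\Sigma$ so that \eqref{eq:axis} holds. At each grid point and for $\gamma\in[u]$, put
\[
\hat a_\gamma=\sum_{r:\ r_1=\gamma}a^r,\qquad
\hat b_\gamma=\sum_{r:\ r_2=\gamma}b^r,\qquad
\hat c_\gamma=\sum_{r:\ r_3=\gamma}c^r .
\]
For every label $t$,
\[
a^t\otimes b^t\otimes c^t=\hat a_{t_1}\otimes\hat b_{t_2}\otimes\hat c_{t_3}-\sum a^r\otimes b^{r'}\otimes c^{r''},
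\]
where the sum runs over all triples with $(r_1,r'_2,r''_3)=t$ in which $r,r',r''$ are not all equal. Each such triple occurs for exactly one $t$.

\emph{Step 3. Counting tiles.} For the leading terms, let $t$ and the $\ell$ coordinates from (b) vary. Each position has at most $u\beta^{2\ell/3}=s$ distinct factors. This gives $L^3/s$ tiles.

For a triple of distinct labels, let the $4\ell$ coordinates from (d) vary. All three factors are constant. All such triples together give at most $s^3\cdot L^3/s^4=L^3/s$ tiles.

For the triples with $r=r'\ne r''$, combine the children that have the same parent and the same $r$. Up to sign, the combined children are
\[
a^r\otimes b^r\otimes\bar c^{\,r}_\gamma,\qquad
\bar c^{\,r}_\gamma=\sum_{r''\ne r,\ r''_3=\gamma}c^{r''},\qquad\gamma\in[u].
\]
Fix $r$, and let $\gamma$ and the $2\ell$ coordinates from (c) vary. Each of $a^r$ and $b^r$ takes at most $\beta^\ell=s$ values. Each $c^{r''}$ depends on at most $\ell/2$ of the varying coordinates. Group the summands of $\bar c^{\,r}_\gamma$ by the set of varying coordinates on which they depend. There are at most $2^{2\ell}$ groups, and the sum of each group takes at most $\beta^{\ell/2}$ values. The third factors therefore span a space of dimension at most
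\[
u\cdot2^{2\ell}\cdot\beta^{\ell/2}=2^{4\ell+2\ell+6\ell}=s .
\]
This gives $s\cdot L^3/s^2=L^3/s$ tiles. By (a), the same argument handles the cases $r'=r''\ne r$ and $r''=r\ne r'$. Thus any $s$ cubes of side $L$ have a splitting into at most $5L^3/s$ $s$-tiles.

\emph{Step 4. Execution.} Let $\cF$ be the classical algorithm for $2\times2$ matrices, so that $R=8$ and $m=4$. Define $h$ by $2^h=sL$. Then $\cF^{\otimes h}$ consists of $s^3$ cubes of side $L$, so it has a splitting into at most $5\cdot8^h/s^2$ $s$-tiles.

Choose the largest admissible $\ell$ with $3s+6\le M$, so that $s=\Theta(M)$. If there is none, then $M$ is bounded and the direct triple loop suffices. Pad $n$ to the next power of two, $2^\tau$. The condition $4^\tau\le8^{\tau-h}$ of Lemma~\ref{lem:exec} holds when $n\ge(sL)^3$. Since $sL=s^{O(1)}$, this follows from $M\le n^c$ for a small enough constant $c>0$. The lemma then gives communication cost $O(8^\tau/s)=O(n^3/M)$.
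\end{proof}

\end{document}
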